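# A first-order proof of identifiability for the competing risks model with exclusion restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiabu, Lo and Wilke showed that the dependence parameter of a two-risk Archimedean model is identifiable under three conditions. Each marginal distribution excludes one covariate. The overall survival function is smooth in the covariates at some point, with non-zero derivatives in the two excluded ones. The generators are ordered by strictly increasing ratios of their derivatives. We give a simpler proof under the same assumptions: differentiate the model once, compare two covariate values, and divide. For the Clayton and Gumbel families the argument gives the parameter in closed form, using only the overall survival function and one of its first derivatives.

**Keywords:** Archimedean copula, competing risks, exclusion restriction, identifiability

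## 1 Introduction

Competing risks data record only the first of several failures, and so they do not reveal how the latent durations depend on each other (Cox, 1962; Tsiatis, 1975). Identifiability can be restored by fixing the copula (Zheng and Klein, 1995; Rivest and Wells, 2001) or by restricting how covariates act on the risks (Heckman and Honoré, 1989; Abbring and van den Berg, 2003). Hiabu, Lo and Wilke (2023), henceforth HLW, leave the marginals nonparametric and exclude one covariate from each. Their Theorem 1 states that the parameter of an ordered Archimedean family is then identifiable, provided the overall survival function responds smoothly to both covariates. This paper simplifies the proof.

We know of two earlier arguments. HLW differentiate the model twice to obtain an equation for $\phi_\theta''/\phi_\theta'$, where $\phi_\theta$ is the generator. They then differentiate the ratio $\phi'_{\theta_2}/\phi'_{\theta_1}$ to show that this equation has a unique solution. Akhmedov (2026, Proposition 1) works with a $2\times2$ table of covariate values and twice continuously differentiable generators. He composes one generator with the inverse of another, shows that the composition is strictly convex or concave, and determines the sign of a cross-difference from an integral representation. His result covers two categorical covariates, a case we do not treat.

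The proof below uses only the chain rule and one division. It has no second derivative, composition of generators, integral or sign analysis. It also uses the ordering of the generators exactly as assumed. The second-order proof reads "strictly increasing" as "having a positive derivative", which is a stronger property (see Example 4).

The ingredients have precedents. Our first-order identity is equation (2) of HLW, compared at two points instead of being differentiated again. First derivatives are a familiar tool for additive models with an unknown link (Horowitz, 2001; Jacho-Chávez et al., 2010). The division step is closest to Tedesco (2026), who shows that the ratio of two candidate generator derivatives is constant across covariate values, and who credits a related comparison of groups to Wang et al. (2015). Tedesco identifies the whole generator from a single exclusion. He requires the cause of failure, a strict generator and marginals that are differentiable in time, none of which the theorem of HLW needs. Our contribution is the observation that a covariate derivative can take the place of his cause-specific density, and that this proves the theorem of HLW in full.

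Section 2 sets out the model. Section 3 contains the proof and examples. All references to HLW are to the preprint.

## 2 The model

Let $T_1$ and $T_2$ be latent durations, and let $z\in\mathbb R^d$, $d\ge2$, be observed covariates. Write
$$S_j(t;z)=\Pr(T_j>t\mid z),\qquad \pi(t;z)=\Pr(T_1>t,\,T_2>t\mid z).$$
Since $\pi$ is the survival function of the observed duration $\min\{T_1,T_2\}$, it is treated as known. The assumptions are those of HLW.

**Assumption 1** (Exclusion restriction).

(i) $S_1$ is free of $z_2$, and $S_2$ is free of $z_1$.

(ii) At every point $(t,z)$ of some non-empty set $\mathcal T\times\mathcal Z$, the function $\pi(t;\cdot)$ is twice continuously differentiable, with $\partial\pi/\partial z_1\ne0$ and $\partial\pi/\partial z_2\neq0$.

The set may be a single point. As usual, being twice differentiable at $z$ entails that the first derivatives exist near $z$.

**Assumption 2** (Archimedean copula).

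(i) $\pi=\phi_\theta^{-1}\big(\phi_\theta(S_1)+\phi_\theta(S_2)\big)$. Each generator $\phi_\theta:[0,1]\to[0,\infty]$ is continuous, strictly decreasing, convex and differentiable on $(0,1)$, with $\phi_\theta(1)=0$. We set $\phi_\theta^{-1}(u)=0$ for $u\ge\phi_\theta(0)$.

(ii) If $\theta_1>\theta_2$, then $\phi'_{\theta_2}/\phi'_{\theta_1}$ is strictly increasing on $(0,1)$.

Both finite and infinite values of $\phi_\theta(0)$ are allowed. A strictly decreasing convex function has a negative derivative, so $\phi_\theta'<0$ on $(0,1)$. Wherever $\pi>0$, Assumption 2(i) gives
$$\phi_\theta(\pi)=\phi_\theta(S_1)+\phi_\theta(S_2),\tag{1}$$
with all terms finite.

We call $\theta$ *identifiable* if any two specifications $(\theta,S_1,S_2)$ that satisfy the assumptions and generate the same $\pi$ have the same $\theta$.

## 3 Identifiability from first derivatives

Fix $(t,z)\in\mathcal T\times\mathcal Z$, suppress $t$, and write $\pi_1=\partial\pi/\partial z_1$. Because $\partial\pi/\partial z_2\neq0$ at $z$, the probability $p=\pi(z)$ is not an extreme value, so $0<p<1$. For the same reason, a small change in $z_2$ alone gives a point $\tilde z$ where $q=\pi(\tilde z)$ lies in $(0,1)$ and $q\ne p$. We take the change small enough for $\pi_1(\tilde z)$ to exist. This choice depends only on $\pi$.

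Shift both points by $he_1$, where $e_1$ is the first unit vector. For small $h$, $\pi$ remains positive and (1) applies. By Assumption 1(i), the two shifted points have the same $S_1$, and the shift does not change $S_2$. Hence
$$\phi_\theta\big(\pi(\tilde z+he_1)\big)-\phi_\theta\big(\pi(z+he_1)\big)=\phi_\theta\big(S_2(\tilde z)\big)-\phi_\theta\big(S_2(z)\big).$$
The right-hand side is free of $h$. Differentiating at $h=0$, and recalling that $\pi_1(z)\ne0$, we obtain
$$\phi_\theta'(q)\,\pi_1(\tilde z)=\phi_\theta'(p)\,\pi_1(z)\neq0.\tag{2}$$

**Theorem 1** (HLW). *If Assumptions 1 and 2 hold, then $\theta$ is identifiable.*

**Proof of Theorem 1:** Suppose that $\theta_1>\theta_2$ generate the same $\pi$, possibly with different marginals. Then (2) holds for both. Dividing one equation by the other cancels $\pi_1(\tilde z)$ and $\pi_1(z)$ and leaves
$$\frac{\phi'_{\theta_2}(q)}{\phi'_{\theta_1}(q)}=\frac{\phi'_{\theta_2}(p)}{\phi'_{\theta_1}(p)}.$$
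Since $q\ne p$, this contradicts Assumption 2(ii). $\square$

The argument needs less smoothness than Assumption 1(ii) provides. In particular, $z_2$ may be binary.

**Corollary 1.** *Let Assumptions 1(i) and 2 hold. Suppose there are a time $t$ and points $z,\tilde z$, differing only in the second coordinate, such that $\pi(t;z)$ and $\pi(t;\tilde z)$ are distinct numbers in $(0,1)$. Suppose also that $\partial\pi/\partial z_1$ exists at both points and is non-zero at $z$. Then $\theta$ is identifiable.*

**Proof of Corollary 1:** Assumption 1(ii) was used only to produce two such points. $\square$

The proof is constructive. With the observable ratio $r=\pi_1(z)/\pi_1(\tilde z)$, it shows that $\theta$ is the unique solution of
$$\frac{\phi_\theta'(q)}{\phi_\theta'(p)}=r.\tag{3}$$
We work out (3) for the three families that HLW use as examples, and for one further family.

**Example 1** (Clayton copula). Here $\phi_\theta'(s)=-s^{-\theta-1}$ with $\theta\ge-1$, and $\theta=0$ is independence. Equation (3) reads $(p/q)^{\theta+1}=r$, so
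$$\theta=\frac{\log r}{\log(p/q)}-1.$$

**Example 2** (Gumbel copula). Here $\phi_\theta'(s)=-\theta(-\log s)^{\theta-1}/s$ with $\theta\ge1$. Equation (3) reads $(p/q)(\log q/\log p)^{\theta-1}=r$, so
$$\theta=1+\frac{\log(rq/p)}{\log(\log q/\log p)}.$$

**Example 3** (Frank copula). Here $\phi_\theta'(s)=-\theta/(e^{\theta s}-1)$, and $\theta$ solves
$$\frac{e^{\theta p}-1}{e^{\theta q}-1}=r.$$
At $\theta=0$ the left-hand side is read as $p/q$.

**Example 4** (A point where the second-order equation is uninformative). For $\theta>0$, let
$$\phi_\theta(s)=\int_s^1\exp\{-\theta(u-\tfrac12)^3\}\,du.$$
The derivative $\phi_\theta'$ is negative and increasing. For $\theta_1>\theta_2$, the ratio
$$\phi'_{\theta_2}(s)/\phi'_{\theta_1}(s)=\exp\{(\theta_1-\theta_2)(s-\tfrac12)^3\}$$
is strictly increasing. The family therefore meets the conditions of Assumption 2.

However, $\phi_\theta''(s)/\phi_\theta'(s)=-3\theta(s-\tfrac12)^2$ vanishes at $s=\tfrac12$ for every $\theta$. At a point with $p=\tfrac12$, the second-order equation (4) of HLW carries no information about $\theta$, so their argument needs a further step that moves to other points. Equation (3) applies there unchanged and gives
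$$\theta=-\frac{\log r}{(q-\frac12)^3}.$$
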